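# On Bounding the Impact of Dataset Shifts Along a Single Line

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation helps its recipient only if it survives the next update of the model. The main theorem of Meyer, Ley, Srinivas and Lakkaraju (2023) bounds how far such an update moves the parameters, in terms of the dataset shift and the weight decay. We give a shorter proof with the same constants. On the line through the old and new parameters the objective is a parabola, and the bound follows from its leading coefficient. The proof needs no Hessian, eigenvalue estimate or strong convexity lemma. Working on the same line also gives a short proof of their resulting bound on explanation shift. This second proof bypasses an intermediate matrix-norm estimate, which we show is false in high dimension.

## 1 Introduction

Deployed models are refitted as new data arrive, and each refit can change the explanations they produce. An applicant who is told that outstanding debt caused a rejection may spend months repaying it, only to face a model that weighs debt differently. It is therefore useful to know which training choices limit such changes.

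Meyer et al. [1] study this question in two steps. Their main result [1, Theorem 1] bounds the movement of the parameters:

$$\|\theta_2-\theta_1\|\le\sqrt{\frac{\mathcal L_x(\theta_1)\,d(\mathcal D_1,\mathcal D_2)}{\gamma}}+C .$$

They then convert parameter movement into movement of gradient explanations [1, Lemma 1 and Theorem 2]. Each step estimates a matrix of second derivatives, and so controls every direction in parameter space.

Only the direction $\theta_1-\theta_2$ matters, and fixing it at the outset removes both matrices. Our contributions are as follows:

1. We prove the parameter bound by reading off one coefficient of a quadratic in one variable (§3.1).
2. We prove the resulting explanation bound with its original constant, assuming only a second-moment bound on the inputs (§3.2).
3. We show that the constants in the parameter bound are sharp (§4.1), that a sign condition used in its original proof cannot be omitted (§4.2), and that the matrix estimate [1, Theorem 2] lacks a dimension factor (§4.3).

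## 2 Related Work

**Explanation Stability.** Dombrowski et al. [2] and Srinivas et al. [3] connect low curvature to robust gradient explanations. The closest work is [1], from which we take the statements, the two-step plan, the Lipschitz comparison of the datasets, and integration along the parameter segment. Its proof of the parameter bound expands the objective to second order, bounds the quadratic form by the least eigenvalue of the Hessian, and bounds that eigenvalue using weight decay. We replace these three steps by one observation about a parabola.

**Algorithmic Stability.** The stabilizing effect of a squared-norm penalty is classical [4]. It rests on quadratic growth of the objective away from its minimizer, a standard tool of perturbation analysis [5] that Bounja et al. [6] recently applied to empirical risk minimization. The shortest earlier route we know to the parameter bound uses the textbook growth lemma [7, Lemma 13.5]. One checks that the penalty is strongly convex, checks that adding a convex loss preserves this, and takes a limit in the strong convexity inequality. That route covers all convex losses, but for the quadratic losses of [1] it can be skipped. The growth inequality is not new, and neither is the device of restricting a function to a line. Our contribution to this step is a shorter derivation.

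## 3 Theoretical Analysis

We consider the following question.

> A model with parameters $\theta_1$, fitted to $\mathcal D_1$, is refitted to $\mathcal D_2$ and acquires parameters $\theta_2$. How far apart can the two parameter vectors, and the two explanations, be?

Each dataset consists of $N$ points $z=(x,y)$ with $x\in\mathbb R^d$. The model is $f(x,\theta)$, its explanation is $g(x,\theta)=\nabla_x f(x,\theta)$, and its loss is $\ell(\theta,z)\ge0$. Vector norms are Euclidean. For $k=1,2$, put

$$R_k(\theta)=\frac1N\sum_{z\in\mathcal D_k}\ell(\theta,z),\qquad F_k(\theta)=R_k(\theta)+\gamma\|\theta\|^2,\qquad m_k=F_k(\theta_k).$$

Both arguments take place on the line

$$\theta(t)=\theta_2+tv,\qquad v=\theta_1-\theta_2 .$$

### 3.1 Bounding the Parameter Shift

**Definition 1** ([1]). The *Hungarian distance* between $\mathcal D_1=\{z_i\}$ and $\mathcal D_2=\{z_i'\}$ is

$$\delta=d(\mathcal D_1,\mathcal D_2)=\min_{\pi}\frac1N\sum_{i=1}^N\|z_i-z'_{\pi(i)}\|,$$

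where $\pi$ ranges over permutations.

This is the form used in the proof in [1]; §4.2 treats the variant displayed in its main text. As in that proof, $L=\mathcal L_x(\theta_1)$ denotes a Lipschitz constant of $z\mapsto\ell(\theta_1,z)$ on the data domain. We need only the following parts of the three assumptions of [1].

1. *Weight decay:* $\gamma>0$.
2. *Locally quadratic loss:* on an open interval containing $[0,1]$, the function $R_2(\theta(t))$ is a polynomial of degree at most two, with $t^2$-coefficient $\kappa\ge0$.
3. *Optimality:* $\theta_2$ is a local minimizer of $F_2$.

The phrase "locally quadratic" is not defined in [1]. The proof there takes the second-order expansion about $\theta_2$ to be exact as far as $\theta_1$, and takes the Hessian of the unregularized loss to be positive definite. Assumption 2 asks for this in one direction only, and allows $\kappa=0$.

Assumption 2 also follows from the literal reading, in which the loss is a quadratic polynomial near every parameter. Polynomials that agree on an interval coincide, so $R_2(\theta(t))$ is then a single quadratic on $\mathbb R$. It is nonnegative, so $\kappa\ge0$.

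**Theorem 1** (Meyer et al. [1, Theorem 1]). *Under Assumptions 1–3,*

$$\gamma\|\theta_2-\theta_1\|^2\le L\delta+m_1-m_2. \tag{1}$$

*In particular,*

$$\|\theta_2-\theta_1\|\le\sqrt{\frac{L\delta}{\gamma}}+C,\qquad C=\sqrt{\frac{\max\{m_1-m_2,\,0\}}{\gamma}}. \tag{2}$$

*Proof Idea.* The parabola $F_2(\theta(t))$ has its vertex at $t=0$, so its rise from $0$ to $1$ equals its leading coefficient. Weight decay alone contributes $\gamma\|v\|^2$ to that coefficient, while the rise is at most $L\delta+m_1-m_2$. Appendix A.1 gives the complete proof.

The constant $C$ is the one given in the appendix of [1], with a positive part added so that it is defined when $m_1<m_2$. It is also small in a precise sense. If $\theta_1$ minimizes $F_1$ globally and $\ell(\theta_2,\cdot)$ is $L'$-Lipschitz, then

$$m_1-m_2\le F_1(\theta_2)-F_2(\theta_2)\le L'\delta,$$

so $C\le\sqrt{L'\delta/\gamma}$.

### 3.2 Bounding the Explanation Shift

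As in [1], consider a network with one hidden layer,

$$f(x,\theta)=\sum_j a_j\,\sigma(w_j^\top x),\qquad \theta=(a_j,w_j)_j .$$

The activation $\sigma$ is twice differentiable, with $|\sigma'|\le1$ and $|\sigma''|\le\beta$. Both bounds are used in [1], and softplus is the standard example.

**Definition 2** ([8]). The *path norm* is $\phi(\theta)=\big(\sum_j a_j^2\|w_j\|^2\big)^{1/2}$.

**Theorem 2.** *Fix any $\theta_1,\theta_2$. Let $x$ be a random input with $\mathbb E\,xx^\top\preceq I$, for example $x\sim\mathcal N(0,I)$. Then*

$$\mathbb E\|g(x,\theta_2)-g(x,\theta_1)\|\le K\|\theta_2-\theta_1\|,\qquad K=\int_0^1\big(\|\theta(t)\|+\beta\,\phi(\theta(t))\big)\,dt .$$

*Proof Idea.* Differentiate $g(x,\theta(t))$ in $t$. Outside the bounded factors $\sigma'$ and $\sigma''$, the input appears only in inner products $u^\top x$ with fixed vectors $u$, and $\mathbb E|u^\top x|\le\|u\|$. Cauchy–Schwarz then produces the two terms of $K$. Appendix A.2 gives the complete proof.

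Together, the two theorems give

$$\mathbb E\|g(x,\theta_2)-g(x,\theta_1)\|\le K\left(\sqrt{\frac{L\delta}{\gamma}}+C\right). \tag{3}$$

This is exactly the bound obtained by chaining Theorem 1, Lemma 1 and Theorem 2 of [1]. Its dependence on dataset shift, weight decay, robustness and activation curvature is unchanged.

## 4 Analytical Evaluation

We now test the statements on examples that can be solved exactly. The proofs of Theorems 1 and 2 do not depend on this section.

### 4.1 Validating the Constants

Take $\ell(\theta,x)=(\theta x-1)^2$ and $\gamma=1$, with inputs in $[-s,s]$. The one-point dataset $\{x\}$ has minimizer $x/(1+x^2)$ and optimal value $1/(1+x^2)$. Writing $r=s/(1+s^2)$, we obtain the following values.

| $\mathcal D_1\to\mathcal D_2$ | Parameter shift | $L\delta$ | $C$ | Shift divided by bound (2) |
|---|---|---|---|---|
| $\{-s\}\to\{s\}$ | $2r$ | $4rs(1+rs)$ | $0$ | $(1+2s^2)^{-1/2}$ |
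| $\{0\}\to\{s\}$ | $r$ | $0$ | $s/\sqrt{1+s^2}$ | $(1+s^2)^{-1/2}$ |

Both ratios tend to $1$ as $s\to0$. Hence neither term of (2) can be multiplied by a constant smaller than one.

### 4.2 Going Beyond the Assumptions

**The sign of the curvature.** In [1], positivity of the loss Hessian is attributed to optimality. However, optimality constrains only the regularized objective. If the loss is quadratic merely on a region containing $\theta_1$ and $\theta_2$, the sign has to be assumed.

To see this, take $\gamma=1$, inputs in $[0,1]$, and

$$\ell(\theta,x)=\max\{0,\,4-\theta^2\}+\tfrac18(\theta-x)^2 .$$

This loss is nonnegative, and quadratic for $|\theta|<2$. On the dataset $\{x\}$ the objective is $\max\{4,\theta^2\}+\frac18(\theta-x)^2$, with unique minimizer $x$ and optimal value $4$. For $\{0\}\to\{1\}$ we have $\delta=1$, $L=\frac14$ and $C=0$. The parameter moves by $1$, whereas the right side of (2) is $\frac12$.

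**No curvature assumption.** The form of (2) survives without Assumption 2 if a larger constant is allowed. Suppose only that refitting does not increase the new objective, so that $F_2(\theta_2)\le F_2(\theta_1)$. Since $\ell\ge0$,

$$\gamma\|\theta_1\|^2\le m_1,\qquad \gamma\|\theta_2\|^2\le F_2(\theta_1)\le m_1+L\delta .$$

The triangle inequality gives (2) with $C$ replaced by $2\sqrt{m_1/\gamma}$. This constant is independent of $\mathcal D_2$, but it does not vanish with the shift.

**The dataset distance.** The definition displayed in the main text of [1] sums $\|x_i-x'_{\pi(i)}\|$, without labels or averaging. Our proof works for any pairing, and the sum is at least the average. It therefore covers this variant whenever the optimal pairing preserves labels.

Label changes must otherwise be counted. With $\ell=(\theta x-y)^2$ and $\gamma=1$, replacing the single point $(1,1)$ by $(1,-1)$ moves the minimizer from $\frac12$ to $-\frac12$. Neither the input nor the optimal value changes.

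### 4.3 Sensitivity to the Input Dimension

The route to (3) in [1] passes through the claim [1, Theorem 2] that, for $x\sim\mathcal N(0,I)$,

$$\int_0^1\mathbb E\,\|\nabla_\theta\, g(x,\theta(t))\|\,dt\le K. \tag{4}$$

This claim fails for both the spectral and the Frobenius norm. Take one softplus unit with $w=e_1$, and let $a$ run from $1$ to $2$ along the segment. Then $K\le\sqrt5+2\beta$ in every dimension.

For $i\ge2$, the derivative of the first coordinate of $g$ in the $i$-th coordinate of $w$ is $a\,\sigma''(x_1)x_i$. Either matrix norm is at least the length of a row, so

$$\mathbb E\|\nabla_\theta\, g\|\ \ge\ \mathbb E\,\sigma''(x_1)\cdot\mathbb E\|(x_2,\dots,x_d)\|\ \ge\ \mathbb E\,\sigma''(x_1)\cdot\sqrt{\frac{2(d-1)}{\pi}} .$$

Here we used independence, the inequality $\|(x_2,\dots,x_d)\|\ge\sum_{i\ge2}|x_i|/\sqrt{d-1}$, and $\mathbb E|x_i|=\sqrt{2/\pi}$. Since $\sigma''>0$, the right side is unbounded in $d$, which refutes (4). The Frobenius computation in [1] loses a summation over input coordinates.

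For the spectral norm, (4) becomes true when $\beta$ is replaced by $\beta\sqrt d$. Indeed, using $|u_j^\top x|\le\|u_j\|\|x\|$ in the computation of Appendix A.2 gives

$$\|\nabla_\theta\, g\|\le\|\theta\|+\beta\|x\|\phi(\theta),$$

and $\mathbb E\|x\|\le\sqrt d$. Theorem 2 avoids this factor because the direction $v$ is fixed before $x$ is drawn, whereas the direction attaining the spectral norm depends on $x$.

## 5 Conclusions

The parameter bound of Meyer et al. follows from the leading coefficient of one parabola, and their explanation bound follows from one derivative along the same line. Both keep their original constants, even though the intermediate estimate (4) is false. As in [1], the quadratic assumption is a strong one for neural networks, and we do not address when fine-tuning satisfies it.

## A Proofs

Recall that $v=\theta_1-\theta_2$, $\theta(t)=\theta_2+tv$ and $m_k=F_k(\theta_k)$.

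### A.1 Bounding the parameter shift

*Proof of Theorem 1.* The quadratic $F_2(\theta_2+tv)$ has leading coefficient $\kappa+\gamma\|v\|^2$. It has a minimum at $t=0$, hence no linear term, so this coefficient equals its rise $F_2(\theta_1)-m_2$ from $t=0$ to $t=1$. Index the data so that $(z_i,z_i')$ is an optimal pairing. Since $\kappa\ge0$,

$$
\begin{aligned}
\gamma\|v\|^2&\le F_2(\theta_1)-m_2\\
&=\frac1N\sum_{i=1}^N\big[\ell(\theta_1,z_i')-\ell(\theta_1,z_i)\big]+m_1-m_2\\
&\le L\delta+m_1-m_2 .
\end{aligned}
$$

This is (1). Dividing by $\gamma$ gives $\|v\|^2\le L\delta/\gamma+C^2\le\big(\sqrt{L\delta/\gamma}+C\big)^2$, which is (2). ∎

### A.2 Bounding the explanation shift

*Proof of Theorem 2.* Write $v=(b_j,u_j)_j$ and $\theta(t)=(a_j,w_j)_j$. Since $g=\sum_j a_j\sigma'(w_j^\top x)\,w_j$,

$$\frac{d}{dt}\,g(x,\theta(t))=\sum_j\sigma'(w_j^\top x)\,(b_jw_j+a_ju_j)+\sum_j\sigma''(w_j^\top x)\,(u_j^\top x)\,a_jw_j .$$

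We have $\mathbb E|u_j^\top x|\le\big(\mathbb E(u_j^\top x)^2\big)^{1/2}\le\|u_j\|$. The triangle inequality, followed by Cauchy–Schwarz on each sum, gives

$$
\begin{aligned}
\mathbb E\Big\|\frac{d}{dt}\,g(x,\theta(t))\Big\|
&\le\sum_j\big(|b_j|\,\|w_j\|+\|u_j\|\,|a_j|\big)+\beta\sum_j\|u_j\|\,|a_j|\,\|w_j\|\\
&\le\|v\|\,\|\theta(t)\|+\beta\,\|v\|\,\phi(\theta(t)).
\end{aligned}
$$

For each $x$ the derivative is bounded on $[0,1]$, so its integral is $g(x,\theta_1)-g(x,\theta_2)$. Integrating the last bound over $[0,1]$ and applying Tonelli's theorem proves the claim. ∎
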